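# The Price of Uncoordinated Exploration in Gradient-free Online Resource Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract**—Gradient-free resource allocation schemes based on random perturbations have an average regret of order $T^{-1/4}$, whereas a central controller can reach $T^{-1/2}$. We prove that the slower rate is optimal for two or more devices that minimize a common convex loss from its scalar value, share no secret randomness, and face an adaptive environment that sees their past transmissions and public messages. On a box of dimension $d$, the minimax regret is $\Theta(\sqrt d\,T^{-1/4})$ for all $T\ge d^2$. In fixed dimension, a secret key of $B\le T$ bits changes the rate to $\min\{T^{-1/4},B^{-1/2}\}$, up to logarithms. For affine losses and no key, we determine the minimax regret on every convex body, up to factors polynomial in $d$ and $\log T$. On polytopes with one coordinate per device, exactly three exponents occur: $1/2$, $1/3$ and $1/4$.

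**Index Terms**—Distributed learning, zeroth-order feedback, hard constraints, common randomness, minimax regret

## I. INTRODUCTION

Dense wireless networks need allocation policies that work with little feedback and no central controller. Random perturbation methods [2, 3] suit this purpose: each transmitter dithers its own power and correlates the dither with one reported number. They have been applied to a common network utility in [4]. Marcastel, Belmega, Mertikopoulos and Fijalkow [1] applied them to a device in an arbitrarily varying network, shrinking the feasible set so that no perturbation violates the power constraints. Their regret is $O(T^{-1/4})$, against $O(T^{-1/2})$ with gradient feedback [5], and they attribute the gap to the scarcity of information.

Scalar feedback does not explain this gap on its own. A single decision maker attains $T^{-1/2}$, up to logarithms, for convex losses [6], with a dimension factor recently lowered to $d^{3/2}$ [7]. Known lower bounds of order $T^{-1/4}$ concern abstract gradient oracles [9] or short horizons, such as $d^2\le T\le d^{10/3}$ in [10].

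However, the fast algorithms perturb all coordinates in a correlated way, which separate devices cannot do unpredictably without a shared secret. For multi-player bandits with collisions, the lack of shared randomness forces linear cumulative regret against adaptive adversaries [11], although square-root regret is possible against oblivious ones [12]. Convex problems differ in that randomness is needed only to explore. We ask how much is lost when exploration is uncoordinated, and whether the cost of shrinking the feasible set can then be avoided.

Our contributions concern a common objective and an adaptive environment. Theorem 1 shows that no distributed policy without a key improves on $T^{-1/4}$ for convex losses, whatever its computation and public communication. It also gives the tradeoff between key length and regret. Theorem 2 expresses the cost of hard constraints, for affine losses, through one geometric quantity. With one power per device, the resulting rate is $T^{-1/2}$ under individual caps, $T^{-1/3}$ under a shared budget, and $T^{-1/4}$ under hard signal-to-interference-plus-noise ratio (SINR) targets for three or more mutually interfering links.

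Several tools are borrowed. Hiding a slope inside a thin tube appears in [10], and the entropy accounting of secret correlation follows [13, 14]. The upper bounds use one-point smoothing [2], label-efficient sampling [15] and barrier regularization [8].

## II. DISTRIBUTED ONLINE PROBLEM AND FRAMEWORK

There are $M\ge2$ devices with $S$ coordinates each. Put $d=MS$ and let $E_i\subset\mathbb R^d$ be the coordinate subspace of device $i$. The joint allocation $p(t)$ must lie almost surely in a convex body $\mathcal P\subset\mathbb R^d$. The horizon $T\ge2$ is known.

Device $i$ has a private random seed $\omega_i$. All devices know a uniform $B$-bit key $\kappa$, where $B=0$ is allowed. The seeds and the key are independent. Slot $t$ proceeds as follows.

1. The devices exchange finitely many public messages. Let $\mathcal H_t$ be the *record* of all messages so far and of all earlier allocations and feedback.
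2. The environment chooses $L_t:\mathcal P\to[0,1]$ using $\mathcal H_t$ and its own randomness. Simultaneously, each device chooses its block of $p(t)$.
3. The scalar $L_t(p(t))$ is broadcast.

Every message or action of device $i$ is a measurable function of $\omega_i$, $\kappa$ and the record. The environment knows the policy, but not the seeds or the key. With a one-time pad, the key also simulates $B$ bits of private communication.

Performance is measured by the average pseudo-regret
$$
\mathrm{Reg}(T)=\max_{q\in\mathcal P}\frac1T\,\mathbb E\sum_{t=1}^T\big[L_t(p(t))-L_t(q)\big].
$$
Our lower bounds also hold for the criterion of [1], which has the maximum inside the expectation. Let $\mathrm{Reg}^*_{\rm cvx}(T,B)$ be the minimax value for convex losses that are 1-Lipschitz in the sup norm. Let $\mathrm{Reg}^*_{\rm aff}(T)$ be the minimax value for affine losses and $B=0$.

We write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$ and recall that $H^2\le\min\{2,\mathrm{KL}\}$. Since $a\le2b+2(\sqrt a-\sqrt b)^2$, every bounded $\psi\ge0$ satisfies
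$$
\mathbb E_P\psi\le2\,\mathbb E_Q\psi+2\|\psi\|_\infty H^2(P,Q).\tag{1}
$$
The constants $c,C>0$ may change from line to line.

## III. ONE-POINT ESTIMATION WITHOUT COORDINATION

We first describe what the environment knows about the next allocation.

**Lemma 1.** *The conditional law of $(\kappa,p(t))$, given $\mathcal H_t$ and the environment's randomness, is a function of $\mathcal H_t$ determined by the policy alone. Under this law, the blocks of $p(t)$ are independent given $\kappa$.*

*Proof.* We prove the same statement for $(\kappa,\omega_1,\dots,\omega_M)$, appending entries to the record one at a time. It holds initially. An entry from device $i$ is a function of $(\kappa,\omega_i)$ and the earlier entries. Conditioning on it changes only the law of $\kappa$ and the law of $\omega_i$ given $\kappa$, by a rule fixed by the policy. A feedback entry is determined by the variables already conditioned on, so it changes nothing. ∎

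Denote by $P_t$ this conditional law of $p(t)$. Our environments draw independent uniform signs at the start. They build $L_t$ from these signs, from $P_t$ and from fresh noise.

**Lemma 2.** *Fix one sign $\sigma$. Let $D_t$ be the squared Hellinger distance between the feedback laws for $\sigma=+1$ and $\sigma=-1$, given $\mathcal H_t$, $p(t)$ and the other signs. Every function $\mu\in[-1,1]$ of the record satisfies*
$$
(\mathbb E[\sigma\mu])^2\le4\sum_{t=1}^T\mathbb ED_t .
$$

*Proof.* Expand the mutual information $I$ between $\sigma$ and the record, given the other signs, by the chain rule. By Lemma 1, entries made by the devices contribute nothing. Consider a feedback entry with densities $f_\pm$, and let $a$ be the current probability of $\sigma=+1$. Bounding KL by $\chi^2$, its contribution is at most
$$
\int\frac{a(1-a)(f_+-f_-)^2}{af_++(1-a)f_-}\le\int\frac{(f_+-f_-)^2}{f_++f_-}\le2D_t.
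$$
Pinsker's inequality gives $(\mathbb E[\sigma\mu])^2\le2I$. ∎

The hard losses will have the form
$$
L_t(p)=\tfrac12+\tfrac14Z_t+G_t^\sigma(p),\qquad|G^\sigma_t|\le\tfrac14,\tag{2}
$$
where the $Z_t$ are independent with density $\cos^2(\pi z/2)$ on $[-1,1]$. The derivative of the square root of this density has squared $L^2$ norm $\pi^2/4$. Hence
$$
D_t\le4\pi^2\big(G_t^+(p(t))-G_t^-(p(t))\big)^2.\tag{3}
$$

We now build a loss on two coordinates $(x,y)$ whose slope is visible only when both move together. Let $\bar x,\bar y$ be their projections onto $[-1,1]$, and put
$$
u=\frac{x+y}2,\qquad
\rho=\min_{|s|\le1}\big(|x-s|+|y-s|\big)=|x-\bar x|+|\bar x-\bar y|+|y-\bar y|.
$$
Fix $0<\epsilon\le1/4$ and a compactly supported law $P$ of $(x,y)$. Put $m=\mathbb E_P\bar y$, and call $P$ *active* if $\mathbb E_P\rho\le\epsilon$. Define
$$
\phi^\sigma(x,y)=\begin{cases}\max\{\rho,\ \epsilon(2+\sigma(u-m))\}&\text{if $P$ is active},\\ \rho&\text{otherwise}.\end{cases}\tag{4}
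$$
This function is convex and 1-Lipschitz in the $\ell_1$ norm, with $0\le\phi^\sigma\le|x|+|y|+1$.

**Lemma 3.** *Let $\mu=m$ if $P$ is active and $\mu=0$ otherwise. Let $Q$ be the product of the marginals of $P$, and $h=H^2(P,Q)$. Then*
$$
\mathbb E_P\phi^\sigma-\phi^\sigma(-\sigma,-\sigma)\ge\epsilon\big(\tfrac78+\sigma\mu\big),\tag{5}
$$
$$
\mathbb E_P(\phi^+-\phi^-)^2\le C\epsilon^2(\epsilon^2+h).\tag{6}
$$

*Proof.* Both claims are immediate if $P$ is inactive, so suppose it is active. Both $|u-\bar x|$ and $|u-\bar y|$ are at most $\rho/2$. Thus $|\mathbb E_Pu-m|\le\epsilon/2$ and $\mathbb E_P\phi^\sigma\ge\epsilon(2-\epsilon/2)$. Since $\phi^\sigma(-\sigma,-\sigma)=\epsilon(1-\sigma m)$, we obtain (5).

Put $\Pi=|\bar x-m|\,|\bar y-m|\le4$, so that $|u-m|\le\rho/2+\sqrt\Pi$. The functions $\phi^\pm$ differ only where $\rho<\epsilon(2+|u-m|)$, which forces $\rho\le5\epsilon$. They differ there by at most $2\epsilon|u-m|$. Therefore
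$$
(\phi^+-\phi^-)^2\le50\epsilon^4+8\epsilon^2\Pi.
$$
By (1), $r=\mathbb E_Q|\bar x-\bar y|\le2\epsilon+4h$. Jensen's inequality gives $\mathbb E|\bar x-m|\le r$, and the triangle inequality then gives $\mathbb E|\bar y-m|\le2r$. By independence under $Q$, we have $\mathbb E_Q\Pi\le2r^2$. A second use of (1), with $h\le2$, yields
$$
\mathbb E_P\Pi\le4r^2+8h\le32\epsilon^2+264h,
$$
which proves (6). ∎

The mechanism is as follows. Each device can afford a large deviation with probability about $\epsilon$. Independent deviations coincide with probability $\epsilon^2$, and each coincidence reveals about $\epsilon^2$ units of information. Learning the sign therefore takes $\epsilon^{-4}$ slots.

## IV. OPTIMAL REGRET FOR CONVEX LOSSES

After a translation and a rescaling of the coordinates, every convex body satisfies
$$
[-1,1]^d\subset\mathcal P\subset\{p:\|p\|_2\le R\sqrt d\}\tag{7}
$$
for some $R\ge1$. For a box, $R=1$.

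**Theorem 1.** *Assume (7) and put $B'=\min\{B,T\}$. With constants depending only on $R$, and with $1/0=\infty$,*
$$
c\min\Big\{1,\frac{\sqrt d}{T^{1/4}},\frac d{\sqrt{B'}}\Big\}\le\mathrm{Reg}^*_{\rm cvx}(T,B)\le C\min\Big\{1,\frac{\sqrt d}{T^{1/4}},\frac{d^{10}\log^8(dT)}{\sqrt{B'}}\Big\}.
$$
*In particular, the minimax regret is $\Theta(\sqrt d\,T^{-1/4})$ whenever $T\ge d^2$ and $B\le d\sqrt T$. If $\mathcal P$ is a product over the devices, this rate is attained without messages or key.*

*Proof of the lower bound.* Form $n=\lfloor d/2\rfloor\ge d/3$ disjoint pairs of coordinates $(x_k,y_k)$, each split between two devices. Draw signs $\sigma_1,\dots,\sigma_n$. In slot $t$, build $\phi_{k,t}$ from (4), using the marginal of $P_t$ on pair $k$. Use the loss (2) with
$$
G_t(p)=\frac1{8Rd}\sum_{k=1}^n\phi_{k,t}^{\sigma_k}(x_k,y_k).
$$
This loss is admissible because $\|p\|_1\le Rd$ on $\mathcal P$.

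Let $h_{k,t}$ and $\mu_{k,t}$ be as in Lemma 3. By Lemma 1 and data processing,
$$
\mathbb Eh_{k,t}\le I(x_k(t);y_k(t)\mid\mathcal H_t)\le I(x_k(t);\kappa\mid\mathcal H_t).
$$
Since $x_k(t)$ belongs to $\mathcal H_{t+1}$, the last terms sum over $t$ to at most the entropy of the key. Also $h_{k,t}\le2$, so $\sum_t\mathbb Eh_{k,t}\le2B'$. Lemma 2, (3) and (6) now give
$$
(\mathbb E[\sigma_k\mu_{k,t}])^2\le Cd^{-2}\epsilon^2(\epsilon^2T+B').
$$
Take $\epsilon=c\min\{1,\sqrt d\,T^{-1/4},d/\sqrt{B'}\}$, with $c$ small enough that this is at most $(3/8)^2$.

Compare with the fixed point having $x_k=y_k=-\sigma_k$ and any unpaired coordinate zero. By (5), the expected excess loss in every slot is at least
$$
\frac n{8Rd}\cdot\frac\epsilon2\ge\frac\epsilon{48R}.
$$
Some fixed choice of signs therefore gives at least this regret.

*Proof of the upper bound without a key.* Keep a pivot $m(t)\in(1-\delta)\mathcal P$ and transmit $p(t)=m(t)+\delta Z$. The coordinates of $Z$ are drawn privately and independently with density $\cos^2(\pi z/2)$. The allocation is feasible by (7). The vector with entries
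$$
\hat g_k=\frac\pi\delta\tan\Big(\frac{\pi Z_k}2\Big)L_t(p(t))
$$
is an unbiased gradient of the convex function $\tilde L_t(m)=\mathbb E_ZL_t(m+\delta Z)$, and $\mathbb E\|\hat g\|_2^2\le\pi^2d/\delta^2$.

Projected gradient descent from the origin [2, 5] thus has regret at most $\pi Rd/(\delta\sqrt T)$ on the functions $\tilde L_t$. The conditional expected loss is $\tilde L_t(m(t))$, and convexity gives $\tilde L_t((1-\delta)q)\le L_t(q)+\delta$. Taking $\delta=\sqrt{\pi Rd}\,T^{-1/4}$ yields $\mathrm{Reg}(T)\le2\delta$, a bound that is trivial when $\delta\ge1$.

On a product set, the projection splits across the devices. Otherwise, they announce their perturbations after each slot.

*Proof of the upper bound with a key.* We use [6, Thm. 1]. For each horizon $n\ge2$, a centralized policy $\mathcal A$ has cumulative regret at most $\Gamma\sqrt n$ against adaptively chosen convex losses in $[0,1]$, where $\Gamma=Cd^{9.5}\log^{7.5}n$. This holds with probability at least $1-1/n$, hence in expectation after enlarging $C$.

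Device 1 runs $\mathcal A$. Each slot is a *probe* independently with probability $\alpha=n/(2T)$. Initially and after each probe, device 1 does the following.

- It draws the next point $X$ of $\mathcal A$ and the date of the next probe, capped at $T+1$.
- It announces the mean $\bar X$ of $X$ given the past actions and feedback of $\mathcal A$.
- It rounds $X$ to a point $X'$ of a sup-norm $T^{-2}$-net of $\mathcal P$, and sends $X'$ and the date under a one-time pad. This uses $b=O(d\log(dT))$ fresh key bits.

The devices play $\bar X$ until the probe and $X'$ at the probe. Policy $\mathcal A$ is fed $(L_t(X')+V)/2$, with a fresh uniform $V\in[0,1]$. After $n$ probes, the devices play the origin. By Chebyshev's inequality, this stage is reached with probability at most $2/n$.

Replacing the fed value by $(L_t(X)+V)/2$ changes the law of the process by at most $nT^{-2}$ in total variation. In the modified process, $\mathcal A$ faces the admissible losses $(L_t+V)/2$. Moreover, $X$, $L_t$ and the probe indicator $J_t$ are independent given the past, because the ciphertext reveals nothing.

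By Jensen's inequality, each slot up to the $n$-th probe has conditional expected excess loss at most
$$
\alpha^{-1}\,\mathbb E\big[J_t(L_t(X)-L_t(q))\mid\text{past}\big]+T^{-2}.
$$
Sum over these slots, padding the run of $\mathcal A$ with zero losses if there are fewer than $n$ probes. For $n\le T$, we get
$$
\mathrm{Reg}(T)\le4\Gamma/\sqrt n+2/n+2/T.
$$
Take $n=\min\{T,\lfloor B/b\rfloor\}$. If $n<2$, the claimed bound is trivial. ∎

## V. OPTIMAL REGRET UNDER SHARED CONSTRAINTS

We now take affine losses and $B=0$, so that only the constraints couple the devices. Place the centroid of $\mathcal P$ at the origin. We use Minkowski's classical inclusion $-K\subset dK$, valid for every $d$-dimensional convex body $K$ with centroid $0$.

For $p\in\mathcal P$ and a nonzero $v\in E_i$, define
$$
W(p,v)=\max\{\langle v,z\rangle^2:\ z\in\mathbb R^d,\ p\pm z\in\mathcal P\},
$$
$$
U(p,v)=\max\{\mathbb E\langle v,\xi\rangle^2:\ \xi\in E_i\text{ random},\ \mathbb E\xi=0,\ p+\xi\in\mathcal P\text{ a.s.}\}.
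$$
The first quantity measures how far device $i$ can move when the others move with it. The second measures how much it can explore alone. On the shrunk set $\mathcal P_\delta=(1-\delta)\mathcal P$, put
$$
\Psi(\delta)=\sup_{p\in\mathcal P_\delta}\ \max_i\ \sup_{0\ne v\in E_i}\frac{W(p,v)}{U(p,v)},\qquad
r(T)=\sup_{0<\delta\le1}\min\Big\{\delta,\sqrt{\Psi(\delta)/T}\Big\}.
$$

**Theorem 2.** *For every convex body $\mathcal P$, with universal constants,*
$$
c\,d^{-2}\,r(T)\le\mathrm{Reg}^*_{\rm aff}(T)\le C\,d^3\log T\cdot r(T).
$$

The upper bound is attained by Algo. 1. It uses a self-concordant barrier $\Phi$ on $\mathcal P_\delta$ with parameter $\nu=O(d)$, which always exists [16].

---

**Algo. 1** Barrier learning with independent feasible perturbations

**Parameters:** $\delta=2r(T)$ and $\eta=1/(4d^2\sqrt{\Psi(\delta)T})$.

**For** $t=1,\dots,T$:

1. Compute $m(t)=\arg\min_m\{\Phi(m)+\eta\sum_{s<t}\langle\hat\ell(s),m\rangle\}$.
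2. Among zero-mean laws on $(\mathcal P-m(t))\cap E_i$, device $i$ selects one whose covariance $\Sigma_i$ has maximal determinant on $E_i$. It privately draws $\xi_i$ from this law.
3. Transmit $p(t)=m(t)+M^{-1}\sum_i\xi_i$ and receive $L_t(p(t))$.
4. Announce the $\xi_i$ and set $\hat\ell(t)=M\,L_t(p(t))\sum_i\Sigma_i^{-1}\xi_i$.

---

*Proof of the upper bound.* If $\xi\in\mathcal P$, then $\pm\xi/d\in\mathcal P$. Hence $\Psi(1)\ge d^{-2}$ and $r(T)\ge1/(d\sqrt T)$. The bound is therefore trivial if $T\le d^4$ or $r(T)\ge1/2$. In the remaining case,
$$
(d+1)/T\le\delta<1,\qquad\sqrt{\Psi/T}\le r(T),\qquad\text{where }\Psi=\Psi(\delta).
$$
The allocation is feasible, being the average of the points $m(t)+\xi_i$. By independence, $\hat\ell(t)$ is an unbiased estimate of $\nabla L_t$, and the conditional expected loss is $L_t(m(t))$.

The available covariances form a compact convex set. As in optimal design [17], first-order optimality of $\log\det$ gives
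$$
\operatorname{tr}(\Sigma_i^{-1}\Sigma)\le S\quad\text{for every available }\Sigma.\tag{8}
$$
In particular, $U(m(t),v)\le S\,v^\top\Sigma_iv$.

Next, $-\xi_i\in\mathcal P-\mathcal P\subset(d+1)\mathcal P$, so $m(t)-\beta\xi_i\in\mathcal P$ for $\beta=\delta/(d+1)$. The zero-mean law on $\{\xi_i,-\beta\xi_i\}$ has covariance $\beta\xi_i\xi_i^\top$. Thus (8) also gives $\xi_i^\top\Sigma_i^{-1}\xi_i\le ST$.

Let $\|\cdot\|_*$ be the dual local norm of $\Phi$ at $m(t)$. The unit Dikin ellipsoid lies in $\mathcal P_\delta$ [16]. Hence $\|v\|_*^2\le W(m(t),v)\le S\Psi\,v^\top\Sigma_iv$ for $v\in E_i$, and
$$
\|\hat\ell(t)\|_*^2\le M^3S\Psi\sum_i\xi_i^\top\Sigma_i^{-1}\xi_i.
$$
This is at most $d^4\Psi$ in expectation and at most $d^4\Psi T$ almost surely. So $\eta\|\hat\ell(t)\|_*\le1/4$. Under this condition, the barrier regret bound of [8] states that every interior point $q'$ of $\mathcal P_\delta$ satisfies
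$$
\sum_t\langle\hat\ell(t),m(t)-q'\rangle\le2\eta\sum_t\|\hat\ell(t)\|_*^2+\frac{\Phi(q')-\Phi(m(1))}\eta .
$$
Given $q\in\mathcal P$, take $q'=(1-1/T)(1-\delta)q+m(1)/T$. Then $\Phi(q')-\Phi(m(1))\le\nu\log T$ [16], and $L_t(q')\le L_t(q)+\delta+1/T$. Consequently,
$$
\mathrm{Reg}(T)\le\delta+\frac1T+2\eta d^4\Psi+\frac{\nu\log T}{\eta T}\le Cd^3\log T\cdot r(T).
$$

*Proof of the lower bound.* Fix $\delta$, a point $p^0\in\mathcal P_\delta$ and a vector $v\in E_i$, scaled so that $W(p^0,v)=1$. We first construct an affine cost that confines the devices near $p^0$.

Let $\mathcal Q$ be the set of affine functions that are nonnegative on $\mathcal P$ and equal to 1 at $p^0$. It is a $d$-dimensional convex body, and $\mathcal P$ is the set on which all its members are nonnegative. Let $g$ be the centroid of $\mathcal Q$. For $f\in\mathcal Q$, Minkowski's inclusion gives $g+(g-f)/d\in\mathcal Q$. Hence $f\le(d+1)g$ on $\mathcal P$.

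For $p\in\mathcal P$, put $s=1/((d+1)g(p))$. Taking $f\equiv1$ shows that $s\le1$. Every $f\in\mathcal Q$ satisfies $f(p^0-s(p-p^0))=1+s-sf(p)\ge0$. Therefore
$$
p^0\pm s(p-p^0)\in\mathcal P,\qquad\text{and so}\qquad|\langle v,p-p^0\rangle|\le(d+1)g(p).\tag{9}
$$
In particular, $p^0$ is a convex combination of $p$, with weight $s/(1+s)$, and another feasible point. A perturbation feasible at $p$ is thus feasible at $p^0$ after scaling by this weight. It follows that
$$
U(p,v)\le\big(1+(d+1)g(p)\big)^2\,U(p^0,v).\tag{10}
$$
Finally, $1=g(p^0)\ge\delta g(0)$, while $g(-p/d)\ge0$ gives $g(p)\le(d+1)g(0)$. So $g\le(d+1)/\delta$ on $\mathcal P$.

Draw one sign $\sigma$. Let $m_t$ be the mean of $P_t$, and let $A_t$ be the indicator of $g(m_t)\le3$. Use the loss (2) with
$$
G_t^\sigma(p)=\epsilon g(p)+3\epsilon\sigma A_t\langle v,p-m_t\rangle.
$$
By (9), $|G_t^\sigma|\le7(d+1)^2\epsilon/\delta$. The loss is therefore admissible when $\epsilon\le c\delta/d^2$.

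Choose $z$ with $p^0\pm z\in\mathcal P$ and $\langle v,z\rangle=1$. The comparator $q=p^0-\sigma z$ satisfies $g(q)\le2$, because $g(p^0+z)+g(p^0-z)=2$. For either value of $A_t$, the conditional excess loss is
$$
G_t^\sigma(m_t)-G_t^\sigma(q)\ge\epsilon\big(1+3\sigma A_t\langle v,m_t-p^0\rangle\big).\tag{11}
$$

Let $\xi$ be the $i$-th block of $p(t)-m_t$. The blocks are independent under $P_t$, so $m_t+\xi=\mathbb E_{P_t}[p(t)\mid\xi]$, which lies in $\mathcal P$. Hence $\mathbb E_{P_t}\langle v,\xi\rangle^2\le U(m_t,v)$. By (3) and (10),
$$
\mathbb ED_t\le Cd^2\epsilon^2U(p^0,v).
$$
By (9), $|A_t\langle v,m_t-p^0\rangle|\le3(d+1)$. Lemma 2 then shows that the right side of (11) has expectation at least $\epsilon/2$, provided that $\epsilon\le cd^{-2}(TU(p^0,v))^{-1/2}$. We conclude that
$$
\mathrm{Reg}^*_{\rm aff}(T)\ge cd^{-2}\min\Big\{\delta,\sqrt{\frac{W(p^0,v)}{T\,U(p^0,v)}}\Big\}.
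$$
Taking the supremum over $i$, $v$, $p^0$ and $\delta$ completes the proof. ∎

For polytopes, the rate can be read from the constraints, in the spirit of the classification of partial monitoring games [18]. Let $S=1$ and $\mathcal P=\{p:\langle\alpha_j,p\rangle\le\beta_j\text{ for all }j\}$. Call $\mathcal P$ *pinched* if there are a coordinate $i$ and constraints $j,k$ such that $\alpha_{ji}>0>\alpha_{ki}$ and $p_i$ takes at least two values on the face where both constraints are tight.

**Corollary 1.** *Let $S=1$ and let $\mathcal P$ be a polytope with nonempty interior. Up to a factor $\log T$ and constants depending on $\mathcal P$, the value $\mathrm{Reg}^*_{\rm aff}(T)$ equals*

- *$T^{-1/2}$ if $\mathcal P$ is an axis-parallel box;*
- *$T^{-1/4}$ if $\mathcal P$ is pinched;*
- *$T^{-1/3}$ otherwise.*

*Proof.* It suffices to show that $\Psi(\delta)$ has order $1$, $\delta^{-2}$ and $\delta^{-1}$, respectively, as $\delta\to0$.

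Let $a_i,b_i$ be the distances from $p$ to the boundary in the directions $\pm e_i$. The largest variance of a zero-mean variable in $[-b_i,a_i]$ is $a_ib_i$, so $U(p,e_i)=a_ib_i$. Let $s_j(p)$ be the slack of constraint $j$. Then $a_ib_i$ has the order of the smallest product $s_js_k$ with $\alpha_{ji}>0>\alpha_{ki}$. On $\mathcal P_\delta$, every slack is at least $c\delta$. Thus $\Psi(\delta)\le C\delta^{-2}$ in all cases.

For a box, $W(p,e_i)=\min\{a_i,b_i\}^2$, so $\Psi=1$.

If $\mathcal P$ is pinched, let $y$ be the midpoint of two points of the pinched face with different $i$-th coordinates. At $p=(1-\delta)y$, we have $W\ge c$ and $s_j,s_k\le C\delta$. Hence $\Psi(\delta)\ge c\delta^{-2}$.

If $\mathcal P$ is not a box, some facet has a normal with two nonzero entries. Let $i$ index one of them. Then $p_i$ is not constant on that facet, and the same construction gives $\Psi(\delta)\ge c/\delta$.

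Finally, suppose that $\mathcal P$ is not pinched, and let $\alpha_{ji}>0>\alpha_{ki}$. We claim that $W(p,e_i)\le C(s_j+s_k)^2$. If the two constraints are never tight together, then $s_j+s_k\ge c$ and the claim is clear. Otherwise, feasible points $p\pm z$ have slacks at most $2s_j$ and $2s_k$. Hoffman's error bound [19] places both within $C(s_j+s_k)$ of the common face. Since the $i$-th coordinate is constant on that face, the claim follows. Therefore $W/(s_js_k)\le C/\delta$. ∎

## VI. WIRELESS EXAMPLES

*Shared budgets.* In the set $\{p\ge0:\sum_ip_i\le\bar P\}$ of [1], let each coordinate belong to a different transmitter. The only constraint bounding $p_i$ from below is $p_i\ge0$, so the set is not pinched. The optimal rate for affine losses is $T^{-1/3}$, up to a logarithm. A budget $\|p\|_2\le1$ on signed amplitudes behaves differently. There $U(p,e_i)=1-\|p\|_2^2\ge W(p,e_i)$, and the rate is $T^{-1/2}$.

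*Hard SINR targets.* For $M\ge3$ links, consider the feasible set of classical power control [20] with power caps:
$$
\mathcal P=\{p\in[0,\bar P]^M:\ p\ge Fp+\gamma\}.
$$
Here $\gamma>0$, and $F$ has zero diagonal and positive off-diagonal entries. Assume that $\mathcal P$ has an interior point. Then $F$ has spectral radius below 1, the matrix $(I-F)^{-1}$ has positive entries, and $p^*=(I-F)^{-1}\gamma$ lies strictly below the caps.

For small $s\ge0$, the point $p^*+s(I-F)^{-1}e_3$ is feasible and keeps the constraints of links 1 and 2 tight. Its first coordinate increases with $s$, and enters these two constraints with opposite signs. The set is therefore pinched, and the rate is $T^{-1/4}$ even for affine losses.

*A two-user uplink.* The convex lower bound also holds for a physical loss of the type studied in [1], provided the feedback is noisy.

**Proposition 1.** *Let two devices choose $p_1,p_2\in[0,1]$, with loss*
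$$
L_t(p)=p_1+p_2+4\big[\log2-\log(1+w_1(t)p_1+w_2(t)p_2)\big]^+
$$
*and adaptively chosen gains in $[1/2,3/2]$. If the feedback is corrupted by independent standard Gaussian noise, every policy has worst-case regret at least $c\min\{T^{-1/4},(B')^{-1/2}\}$.*

*Proof.* Apply construction (4) to $x=2p_1-1$ and $y=1-2p_2$. With $e=p_1+p_2-1$, we have $\rho=2|e|$ and $u=p_1-p_2$. In inactive slots, set $w=(1,1)$. In active slots, draw a fresh sign $\zeta$ and set
$$
w=(1,1)+\tfrac12\zeta\epsilon\,(2-\sigma m+\sigma,\ 2-\sigma m-\sigma).
$$
Then $\langle w,p\rangle=1+e+\zeta a$, where
$$
a=\tfrac\epsilon2\big(2+\sigma(u-m)\big)+\tfrac\epsilon2(2-\sigma m)e\in[0,4\epsilon].
$$

As a function of $s=\langle w,p\rangle-1\ge-1$, the penalty equals $2[-s]^++\chi(s)$. Here $\chi\ge0$, $\chi(0)=0$, and $\chi'$ is 4-Lipschitz. Averaging over $\zeta$ gives
$$
\bar L_t=1+\chi(e)+\max\{|e|,a\}+O(\epsilon^2)=1+\chi(e)+\tfrac12\phi^\sigma+O(\epsilon^2).
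$$
The second equality holds because both $\max\{|e|,a\}$ and $\phi^\sigma/2$ equal $|e|$ unless $|e|\le4\epsilon$. In inactive slots, the final expression is exact.

The feedback law is an equal mixture of $N(\bar L_t\pm b,1)$ with $b=O(\epsilon)$. Its $\chi^2$ divergence from $N(\bar L_t,1)$ is $\cosh(b^2)-1=O(\epsilon^4)$. The triangle inequality for the Hellinger distance then gives
$$
D_t\le C\big((\phi^+-\phi^-)^2+\epsilon^4\big).
$$
As in Theorem 1, Lemma 2 and (6) yield $|\mathbb E[\sigma\mu_t]|\le3/8$ for $\epsilon=c\min\{T^{-1/4},(B')^{-1/2}\}$. The comparator $x=y=-\sigma$ has $e=0$. By (5), the expected excess loss per slot is at least $\epsilon/4-O(\epsilon^2)\ge\epsilon/8$. ∎

## VII. CONCLUSIONS

For a common convex objective and an adaptive environment, independent one-point perturbations are rate-optimal until the devices share more than order $\sqrt T$ secret bits. In fixed dimension, the centralized rate requires a number of secret bits nearly linear in $T$. For affine losses, the cost of keeping perturbations feasible is determined by the ratio $W/U$.

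The lower bounds use an environment that sees the past allocations and can compute their conditional law. They do not cover oblivious channels, computationally limited environments, or the single-device problem of [1], in which one transmitter can correlate its own bands. The exact dimension dependence remains open in Theorem 2, and in Theorem 1 for long keys.
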